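# Tolerance of link quantization in optimal synchronization networks reveals a density threshold and an arithmetic fine structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed network with $n$ nodes and unit link strengths can be optimal for synchronization only if its number of links $m$ is a multiple of $n-1$. Here we study how much error in the strengths this quantization can tolerate. Let $\lambda=m/(n-1)$. If $1<\lambda=o(\sqrt n)$ and $m$ lies at distance of order $n$ from the quantized values, the tolerance is asymptotic to $1/(2\lfloor\lambda\rfloor+1)$. In contrast, for large $n$ and $\sqrt n\,(\log_2 n)^{14}\le\lambda\le n/2$, *every* $m$ occurs in an exactly optimal network whose strengths differ from one by at most $n^{-1/2}\lambda^{-2}$, up to logarithmic factors, and this uniform bound is sharp. For an individual $m$ in this range, the tolerance is governed by the least $J$ for which $\binom{n-1}{J}\lambda^J$ is not an integer. We determine it within a factor $(\log n)^{O(J)}$ whenever $J\ge3$. The precision needed for quantization thus depends on the prime factorization of $n-1$. It is polynomial in $n$ when $n-1$ is squarefree, but is $2^{-(1+o(1))(\log_2n)^2}$ when $n-1$ is a power of two.

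---

Whether coupled oscillators synchronize depends on their interaction network through its Laplacian eigenvalues [1]. The optimal networks are those whose nontrivial eigenvalues all coincide [2]. Nishikawa and Motter [3] discovered that such networks have a quantized number of links when all links have the same strength. They also observed that the restriction disappears when the strengths are unconstrained. Since physical links are only approximately equal, it is natural to ask how far their quantization theorem extends between these two extremes.

Subsequent studies have addressed neighboring questions. Lu, Urschel, and Liu [4] realized, for every number of unit links, the spectrum conjectured in Ref. [3] to have the least spread. Other work concerns the Jordan structure of optimal networks [5] and how quickly their eigenvalues separate under perturbation [6, 7]. In matrix theory, Abrams et al. [8] studied how close two distinct eigenvalues of an integer matrix can be. Our question is how small a perturbation can merge *all* nontrivial eigenvalues of a network that quantization prevents from being optimal. Rescaling the inputs of each node, as in Refs. [2, 3], needs an error of the order of the inverse mean degree. We know of no earlier improvement on this, and of no quantitative lower bound.

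Here we show that rescaling is asymptotically best for sparse networks away from the quantized values. When the mean degree lies between roughly $\sqrt n$ and $n/2$, much smaller errors suffice. We prove a lower bound valid at all densities and construct networks that nearly attain it in this range.

## Results

### Tolerance of quantization.

Let $W_{ij}$ be the strength of the link from node $j$ to node $i$, with no self-links, and let $L(W)=\operatorname{diag}(W\mathbf 1)-W$ be the Laplacian matrix. The network is *optimal* if the eigenvalues of $L(W)$ are $0$ and a single positive number of algebraic multiplicity $N:=n-1$.

We call $m$ *forbidden* if $N<m<nN$ and $N\nmid m$. For such $m$, the *tolerance* $\eta(n,m)$ is the infimum of the numbers $\eta<1$ for which some optimal network has $n$ nodes, exactly $m$ links, and all strengths in $[1-\eta,1+\eta]$. We set it to $1$ if there is no such network. Absent links are not perturbed. Throughout, we write

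$$\lambda=m/N,\qquad k=\lfloor\lambda\rfloor,\qquad \theta=\lambda-k,\qquad \ell=\log_2n,$$

and $C$ denotes a sufficiently large absolute constant.

### Robust quantization in sparse networks.

Let $r$ be the distance from $m$ to the nearest multiple of $N$. For every forbidden $m$ with $\lambda\le n/2$ and $r>k$, we have

$$\frac1{2k+1}\Bigl(1-\frac{3\lambda}{\sqrt{r-k}}\Bigr)\le\eta(n,m)\le\frac1{2k+1}\tag{1}$$

(see *Materials and Methods*). The tolerance is therefore asymptotic to $1/(2k+1)$ when $\lambda^2=o(r)$. For $r$ of order $n$, this covers all $\lambda=o(\sqrt n)$.

### Arithmetic fine structure.

An optimal network with eigenvalue $\lambda$ has characteristic polynomial $x(x-\lambda)^N$. We record where its coefficients first fail to be integers, and by how much:

$$J=\min\Bigl\{j:\tbinom Nj\lambda^j\notin\mathbb Z\Bigr\},\qquad \chi=\operatorname{dist}\Bigl(\tbinom NJ\lambda^J,\mathbb Z\Bigr).$$

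Let $b$ be the denominator of $\lambda$ in lowest terms, and let $v_p$ denote the exponent of a prime $p$. Then

$$J=\min\{j:\ j\,v_p(b)+v_p(j)>v_p(N)\text{ for some }p\mid b\},\qquad b^{J-1}\mid N,\qquad \chi\ge\frac1{Jb}.\tag{2}$$

In particular, $2\le J\le\ell+1$. For $N=2^{20}$, for example, the denominators $b=2^{10}$, $2^5$, and $2$ give $J=2$, $4$, and $20$.

Put $S_2=\sqrt n\,\lambda^2$ and $S_j=\lambda^j$ for $j\ge3$. Our lower bound states that, for every $n$ and every forbidden $m$,

$$\eta(n,m)\ge C^{-J}\min\{\chi/S_J,\ 1/S_2\}.\tag{3}$$

The minimum equals $\chi/S_J$ when $\lambda\ge\sqrt n$. Equations 2 and 3 are proved in *Materials and Methods*.

Our main result is a converse. Suppose that $n$ is sufficiently large, $m$ is forbidden, and

$$\sqrt n\,\ell^{14}\le\lambda\le n/2.\tag{4}$$

Then

$$\eta(n,m)\le \ell^{CJ}\bigl(\chi/S_J+\lambda^{-J-1}\bigr)\tag{5}$$

(see Supporting Information). If $J\ge3$, Eq. 2 gives $b\le\sqrt N\le\lambda$, so the second term is at most $J$ times the first. Hence, under condition 4,

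$$C^{-J}\frac{\chi}{\lambda^J}\le\eta(n,m)\le\ell^{CJ}\frac{\chi}{\lambda^J}\qquad\text{whenever }J\ge3.\tag{6}$$

For $J=2$, the bounds agree up to logarithmic factors whenever $\chi\ge\sqrt n/\lambda$.

The construction has two stages. A small group of nodes carries short cycles that set the first $\lceil\ell^3\rceil$ traces of powers of the Laplacian to their optimal values. Its links supply the integer parts, and small changes of strength supply the fractional parts. Most other nodes form a long amplifying chain, through which a far smaller correction merges all the eigenvalues exactly.

### Precision required for quantization.

Equation 5 shows that every $m$ in the range 4 becomes admissible at error $\ell^C/(\sqrt n\,\lambda^2)$. For $\lambda$ of order $n$ this is $n^{-5/2+o(1)}$, compared with order $n^{-1}$ for rescaling. This uniform bound is sharp up to logarithmic factors, because for large $n$ every run of $\lceil2\sqrt n\rceil$ consecutive values of $m$ contains one with $J=2$ and $\chi\ge1/9$.

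Some forbidden values become admissible much earlier. Let $\eta_*(n)$ be the minimum of $\eta(n,m)$ over all forbidden $m$. This is the error below which the quantization theorem remains true in full. If $\nu$ is the largest exponent in the prime factorization of $N$, then as $n\to\infty$,

$$n^{-(1+o(1))(\nu+3)}\le\eta_*(n)\le n^{-(1-o(1))(\nu-\log_2\nu)}.\tag{7}$$

Along a sequence of network sizes, polynomial precision therefore guarantees quantization if and only if $\nu$ stays bounded. For $N=2^\nu$ we obtain $\eta_*(n)=2^{-(1+o(1))\ell^2}$. No sequence of sizes has an asymptotically larger exponent, since $\nu\le\ell$.

## Conclusions

The quantization theorem of Ref. [3] extends to unequal strengths up to the error in Eq. 3, and Eq. 5 shows how little room remains. For link numbers at distance of order $n$ from the quantized values, the behavior changes at mean degree $\sqrt n$, up to logarithmic factors. Below this threshold, quantization is enforced by the integrality of the in-degrees. Above it, the tolerance is set by the integrality of the characteristic polynomial.

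We have not determined the tolerance between the ranges where Eqs. 1 and 5 are sharp, for $\lambda>n/2$, or for $J=2$ with $\chi\ll\sqrt n/\lambda$. The logarithmic factors are not optimized, so the construction is asymptotic. The results concern spectral optimality and do not control transients.

## Materials and Methods

### Second moment of an optimal network

Let $W$ be optimal with eigenvalue $\lambda'$, and suppose that its $m$ links have strengths in $[1-\eta,1+\eta]$. Let $A$ be the binary network with the same links. Denote the row sums of $A$ and $W$ by $d_i$ and $d_i'$. Then $|d_i'-d_i|\le\eta d_i$, and taking traces gives $|\lambda'-\lambda|\le\eta\lambda$.

The matrix $M=\lambda'I-L(W)$ has eigenvalues $\lambda',0,\dots,0$, so $\operatorname{tr}M^j=\lambda'^j$. Its off-diagonal entries are nonnegative, and the case $j=2$ gives

$$\sum_iM_{ii}^2=\sum_i(\lambda'-d_i')^2\le\lambda'^2.\tag{8}$$

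### Sparse networks

For the lower bound in Eq. 1, assume $\gamma:=1-(2k+1)\eta>0$, so that $\eta<1/3$. The interval from $k(1+\eta)$ to $(k+1)(1-\eta)$ has length $\gamma$.

If $\lambda'$ is at most the midpoint of this interval, each node with $d_i>k$ has $d_i'-\lambda'\ge\frac\gamma2(d_i-k)$. The positive integers $d_i-k$ sum to at least $m-kn\ge r-k$. If $\lambda'$ exceeds the midpoint, each node with $d_i\le k$ has $\lambda'-d_i'\ge\frac\gamma2(k+1-d_i)$. These positive integers sum to at least $(k+1)n-m\ge r$. In both cases Eq. 8 gives $\gamma^2(r-k)/4\le(4\lambda/3)^2$, which proves the bound.

For the upper bound, take $\eta=1/(2k+1)$, so that $k(1+\eta)=(k+1)(1-\eta)$. Start from a complete network, either on $k$ nodes with strength $1+\eta$ or on $k+1$ nodes with strength $1-\eta$. Following the growth rule of Ref. [3], add nodes one at a time. Each receives from earlier nodes either $k$ links of strength $1+\eta$ or $k+1$ links of strength $1-\eta$. The Laplacian is block triangular, and the network is optimal. The first core realizes $0\le m-kN\le n-k-1$, and the second realizes $k\le m-kN\le N$. These cover all cases when $k\le n/2$.

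### Arithmetic of the first noninteger coefficient

Let $p\mid b$. The identity $\binom Nj=\frac Nj\prod_{0<i<j}\frac{N-i}i$ gives $v_p\binom Nj=v_p(N)-v_p(j)$ for $1\le j\le p^{v_p(N)}$. The inequality in Eq. 2 holds at $j=v_p(N)+1$, which is in this range. This proves the formula for $J$. The inequality fails at $j=J-1$ for every $p\mid b$, so $b^{J-1}\mid N$. Since $N\mid J\binom NJ$, the number $Jb\binom NJ\lambda^J$ is an integer, and hence $\chi\ge1/(Jb)$.

The lower bound in Eq. 7 follows from Eqs. 2 and 3, using $J\le\nu+1$. For the upper bound, choose $p$ with $v_p(N)=\nu$ and take $\lambda=\lfloor n/4\rfloor+1/p$. Then $J>\nu-\log_2\nu$, and Eq. 5 applies.

Finally, consider $\binom N2\lambda^2=m^2(N-1)/(2N)$ as a function of $m$. Its second difference with step $t=\lfloor\sqrt{N/2}\rfloor$ is congruent to $-t^2/N=-\frac12+o(1)$ modulo one. For large $n$, one of $m-t,m,m+t$ therefore has $J=2$ and $\chi\ge1/9$.

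### Lower bound at all densities

To prove Eq. 3, we may assume $\eta\le1/(100J\sqrt n)$. Put $M_0=\lambda I-L(A)$ and $\pi_j=\operatorname{tr}M_0^j-\lambda^j$. Thus $\pi_j=\sum_{i\ge2}(\lambda-\lambda_i)^j$, where the $\lambda_i$ are the nontrivial eigenvalues of $L(A)$, and $\pi_1=0$. We first show that

$$|\pi_j|\le C^j\eta S_j\qquad(2\le j\le J).\tag{9}$$

By Eq. 8, the matrix $M_+=M+2\lambda'I$ dominates $|M|$ entrywise and has diagonal entries at least $\lambda'$. Equation 8 also gives $d_i'\le2\lambda'$. It follows that the diagonal entries of $M_0-M$ have modulus at most $5\eta\lambda'$, and that $|M_0-M|\le5\eta M_+$ entrywise.

Expand $\operatorname{tr}M_0^j-\operatorname{tr}M^j$ over closed walks of length $j$. In $M_+$, the walks that visit more than one node have total weight

$$(3\lambda')^j+N(2\lambda')^j-\sum_i\bigl((M_+)_{ii}\bigr)^j\le(3\lambda')^j.$$

Here we used convexity and the fact that the mean diagonal entry exceeds $2\lambda'$. These walks contribute at most $[(1+5\eta)^j-1](3\lambda')^j$ to the difference of traces.

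The walks that stay at one node contribute at most $5j\eta\lambda'\sum_iy_i^{j-1}$, where $y_i=|M_{ii}|+5\eta\lambda'$. Equation 8 gives $\|y\|_2\le2\lambda'$. The sum is thus at most $2\sqrt n\,\lambda'$ for $j=2$, and at most $(2\lambda')^{j-1}$ for $j\ge3$. Adding $|\lambda'^j-\lambda^j|\le2j\eta\lambda^j$ proves Eq. 9.

Now let $j$ be the first index below $J$ with $\pi_j\ne0$, or let $j=J$ if there is none. The $j$th elementary symmetric function $e_j$ of the $\lambda_i$ is an integer. Newton's identities give

$$e_j-\tbinom Nj\lambda^j=\pm\pi_j/j.$$

If $j<J$, the left side is a nonzero integer. If $j=J$, its modulus is at least $\chi$. Equation 3 follows from Eq. 9, since $S_j\le S_J$ for $3\le j\le J$.

# Supporting Information

Here we prove Eq. 5. Throughout, $n$ is sufficiently large, condition 4 holds, and implied constants are absolute. Matrix norms are operator norms.

We borrow four ideas, and prove what we need of each. The spectral shift in Section 1 is a variant of the complement transformation of Ref. [3]. Encoding integer spectra by products of power series (Section 3) is in the spirit of Ref. [9]. Section 6 uses an elementary local form of holomorphic factorization into unipotent matrices [10]. Section 7 is a quantitative form of pole placement by polynomial matrices [11].

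## 1. Reduction to a nilpotent matrix

Label the nodes $0,\dots,N$. Designate $k$ of them as *hubs*, including node $0$ and a second node $z$. Call an integer matrix $X$, indexed by $1,\dots,N$, *admissible* if

- its off-diagonal entries lie in $\{0,1\}$ in hub columns and in $\{0,-1\}$ in other columns;
- $X\mathbf 1=-\mathbf e_z$ and $\operatorname{tr}X=\theta N$.

Extend $X$ to an $n\times n$ matrix $\bar X$ whose row $0$ is zero and whose column $0$ is $\mathbf e_z$. Then

$$L=kI-\mathbf 1\mathbf 1_{\rm hub}^T+\bar X$$

has zero row sums, off-diagonal entries in $\{0,-1\}$, and trace $m$. It is therefore the Laplacian of a binary network with $m$ links. The link from a hub $j$ to a node $i\ne j$ is present exactly when $\bar X_{ij}=0$. On $\mathbb R^n/\langle\mathbf 1\rangle$, in the coordinates $x_i-x_0$, the matrix $L$ acts as $kI+X$.

Two kinds of perturbation of $X$ change only existing links. The first is a real matrix $E$ with zero row sums, whose off-diagonal entries are supported on zeros of $X$ in hub columns.

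For the second, let $\mathcal O$ be a set of hubs, other than $0$ and $z$, whose columns in $X$ vanish off the diagonal. Let $\Pi$ be the restriction to the coordinates in $\mathcal O$. Take any real $N\times|\mathcal O|$ matrix $F$ with rows $f_i$, and put $f_0=0$. To row $i$ of $L$, add the linear form

$$x\mapsto(f_i-f_z)\cdot(x_{\mathcal O}-x_0\mathbf 1).$$

This preserves row sums and adds $F\Pi$ on the quotient. Every link out of $\mathcal O\cup\{0\}$ is present except $0\to z$, and row $z$ is unchanged. Thus only existing links are affected.

Put $Y=X+E-\theta I$. If $Y+F\Pi$ is nilpotent, the perturbed network is optimal with eigenvalue $\lambda$, and

$$\eta(n,m)\le\max_{i\ne j}|E_{ij}|+2n\|F\|.\tag{S1}$$

## 2. Levels and diagonal entries

Choose a power of four $w$, a power of two $h$, and integers $u,K,R$ as follows:

$$\frac{\lambda}{4\ell^4}<w\le\frac\lambda{\ell^4},\qquad u=\Bigl\lfloor\frac{\lambda}{\sqrt n\,\ell^{14}}\Bigr\rfloor,\qquad 16u\sqrt n\le h<32u\sqrt n,\qquad K=\lceil\ell^3\rceil,\qquad R=\Bigl\lfloor\frac w{\ell^5}\Bigr\rfloor.$$

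Write $N=sw+w'+1$ with $1\le w'\le w$. Condition 4 gives

$$u\ge1,\qquad s\ge\ell^4\ge4K,\qquad 4u^2\le h,\qquad h/w=O(\ell^{-10}),\qquad su^2/w=O(\ell^{-20}).\tag{S2}$$

Divide the nodes $1,\dots,N$ into levels. Levels $1,\dots,s$ have $w$ nodes each, level $s+1$ has $w'$ nodes, and level $s+2$ is $\{z\}$. Level 1 will be $\mathcal O$.

The diagonal of $X$ is chosen as follows.

- It is $0$ on level 1 and $-1$ on levels $s-3,\dots,s+2$.
- Among levels $3,\dots,s-4$, it is $u$ on $\lfloor s/8\rfloor$ levels and $-u$ on another $\lfloor s/8\rfloor$ levels. On each remaining level it is identically $0$ or identically $2$.
- On half of level 2 it is $0$. On the other half, the *spare* nodes, it takes values in $\{0,\dots,4\}$.

The free choices must sum to $\theta N+4w+w'+1\le(s+7)w$. This is possible, since the free levels supply any multiple of $2w$ up to $(3s/2-12)w$ and the spare nodes supply any integer in $[0,2w]$. Thus $\operatorname{tr}X=\theta N$.

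The perturbation $E$ will replace $\pm u$ by $\pm(u+\xi)$ on the designated levels. Denote the resulting diagonal entries by $\alpha_i$, and define the formal series

$$f(\tau)=\frac{(1-\theta\tau)^N}{\prod_i(1-\alpha_i\tau)}=\exp\Bigl(-\sum_{j\ge2}\frac{p_j\tau^j}j\Bigr),\qquad p_j=N\theta^j-\sum_i\alpha_i^j.$$

When $\xi=0$, the first noninteger coefficient of $f$ occurs at order $J$ and has distance $\chi$ from $\mathbb Z$. To see this, write

$$(1-\theta\tau)^N=(1+k\tau)^N\Bigl(1-\frac{\lambda\tau}{1+k\tau}\Bigr)^N.$$

The position and fractional part of the first noninteger coefficient are preserved by the substitution $\tau\mapsto\tau/(1+k\tau)$, and by multiplication by an integer series with constant term one.

If $J\ge3$, set $\xi=0$. If $J=2$, note that $\xi$ changes the coefficient of $\tau^2$ by $\lfloor s/8\rfloor w(2u\xi+\xi^2)$, where $\lfloor s/8\rfloor w\ge N/10$. In this case we choose

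$$|\xi|\le\frac{10\chi}{Nu}\tag{S3}$$

so that this coefficient becomes an integer.

## 3. Matching the first $K$ traces

We first find a matrix $U$ and real numbers $a_j$ such that

$$f(\tau)\equiv\det(I-\tau U)\prod_{j=2}^K(1-a_j\tau^j)\pmod{\tau^{K+1}}.\tag{S4}$$

The matrix $U$ will have entries in $\{0,\pm1\}$, zero diagonal, order at most $2K^3h$, and norm at most $\sqrt h$.

Proceed in increasing $j$. After dividing $f$ by the factors already chosen, write the quotient as $1-(c_j+a_j)\tau^j+O(\tau^{j+1})$, with $c_j\in\mathbb Z$ and $|a_j|\le1/2$. Expand $|c_j|=\sum_{e=0}^{\lfloor j/2\rfloor}\mu_{je}h^e$ in nonnegative integers, with all digits except possibly the last smaller than $h$. The factors of order $j$ are

$$(1-a_j\tau^j)\prod_e\bigl(1-\operatorname{sgn}(c_j)h^e\tau^j\bigr)^{\mu_{je}}.$$

By Section 2, $a_j=0$ for $j<\max\{J,3\}$, and $|a_J|=\chi$ if $J\ge3$.

Comparing coefficients of $\log f$ gives

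$$j|c_j|\le|p_j|+j^2+\sum_{i\mid j,\ 2\le i<j}i|c_i|\,h^{\lfloor i/2\rfloor(j/i-1)}.$$

The entries $\pm(u+\xi)$ cancel in $p_j$ for odd $j$ and contribute at most $N(2u)^j$ for even $j$. The other contributions to $|p_j|+j^2$ total at most $2N4^j$. Since $h^2\ge256u^2N$ and $h\ge\max\{4u^2,16\}$, we obtain $|p_j|+j^2\le h^{\lfloor j/2\rfloor+1}$.

The numbers $\rho_j=j|c_j|/h^{\lfloor j/2\rfloor+1}$ therefore satisfy $\rho_j\le1+\sum_{i\mid j,\,2\le i<j}\rho_i$. Induction gives $\rho_j\le1+(\pi^2/6-1)j^2\le j^2$. The last digit of $|c_j|$ is thus at most $jh$. Consequently, the integer factors of order $j$ split into at most $2j$ factors of the form $(1\mp h^e\tau^j)^\mu$, with $1\le\mu\le h$ and $2e\le j$.

Each such factor is realized by a block-cyclic matrix with $j$ layers. Let $H_\mu$ consist of $\mu$ columns of a Hadamard matrix of order $h$, so that $H_\mu^TH_\mu=hI_\mu$. The first $2e$ blocks of the cycle alternate between $H_\mu$ and $H_\mu^T$, the other blocks are $I_\mu$, and one block is multiplied by the required sign. The product around the cycle is $\pm h^eI_\mu$. The matrix has order at most $jh$ and norm at most $\sqrt h$. Taking $U$ to be the direct sum of these matrices proves Eq. S4.

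We now realize Eq. S4 on the nonspare half of level 2. Write $U=U^+-U^-$ as the difference of its positive and negative parts. Include in $X$ the diagonal block

$$\begin{pmatrix}U^+&-U^+\\U^-&-U^-\end{pmatrix},$$

with hubs in its first half and nonhubs in its second. In the coordinates $(x^+-x^-,\,x^-/n)$ it becomes $\left(\begin{smallmatrix}U&0\\U^-/n&0\end{smallmatrix}\right)$. It thus contributes the factor $\det(I-\tau U)$, and has norm at most $\sqrt h+1$ in these coordinates.

For each $j=2,\dots,K$, take new disjoint sets of hubs $\Lambda_0,\dots,\Lambda_j$. Among $\Lambda_1,\dots,\Lambda_j$, let $\beta_j=\min\{j,J+1\}$ sets have size $R$ and the others size one. Let $|\Lambda_0|=|\Lambda_j|$. In $X$, put ones in rows $\Lambda_{i+1}$ and columns $\Lambda_i$ for $1\le i<j$. In the rows $\Lambda_1$ of $E$, put $a_jR^{-\beta_j}$ in columns $\Lambda_j$ and $-a_jR^{-\beta_j}$ in columns $\Lambda_0$.

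These rows of $E$ sum to zero. The resulting block of $X+E$ contributes $1-a_j\tau^j$, since its rows $\Lambda_0$ vanish and the product around its cycle has rank at most one and trace $a_j$. Rescale the layers by factors at most $R^{J+1}$ so that each forward block has norm one, scaling $\Lambda_0$ like $\Lambda_j$. The two blocks of $E$ then have norm $|a_j|$.

Altogether we use at most $4K^3h+K((J+2)R+K)=O(w/\ell)$ nodes, so everything fits. All other off-diagonal entries within level 2 are zero. The level-2 block of $X+E$ is similar to a matrix of norm at most $2\sqrt h$, through a similarity of condition number $n^{O(J)}$.

## 4. Couplings between levels

Make hubs of all nodes in levels $1,s-2,s-1,s+1,s+2$, and of exactly half of level $s$. At most $6w+2\le k$ nodes now have a prescribed type. Since $k\le n/2$, the other types can be assigned to give exactly $k$ hubs.

Let $B_l$ be the block of $X$ with rows in level $l$ and columns in level $l+1$. The last five blocks are as follows.

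- $B_{s+1}$ is a column of ones.
- $B_s$ is a binary matrix with exactly one $1$ in each row and at least one in each column.
- $B_{s-1}$ is the identity, except that each row corresponding to a nonhub of level $s$ has $-1$ on the diagonal and $+1$ in two fixed hub columns.
- $B_{s-2}=B_{s-3}=I$.

Each has row sums one and a left inverse of norm at most $n$ (note that $B_{s-1}^2=I$). The rows of levels $s-3,\dots,s+2$ now have the sums required for admissibility.

For the other levels, let $H$ be the tensor power of $\mathbf 1\mathbf 1^T-2I_4$ of order $w/16$. It is a symmetric Hadamard matrix with $H\mathbf 1=(\sqrt w/4)\mathbf 1$. The binary matrix $B=I_{16}\otimes\frac12(\mathbf 1\mathbf 1^T+H)$ therefore satisfies

$$\|B^{-1}\|=1/g,\qquad g:=\sqrt w/8.$$

For $l\le s-4$, let $B_l$ be $B$ with its nonhub columns negated.

At this point each row in levels $1,\dots,s-4$ has a sum of modulus at most $w/16+\max\{u,R,4\}\le w/4$. Cancel this sum using columns of level $s$, either with entries $-1$ at nonhubs or with entries $+1$ within a fixed set of $w/4$ hubs. For each row on a level designated $\pm u$, let $E$ have $\pm\xi$ on the diagonal and $\mp4\xi/w$ at each of the other $w/4$ hubs of level $s$. All unspecified entries of $X$ and $E$ are zero.

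Now $X$ is admissible, and $E$ and $\mathcal O$ are as required in Section 1. By Eq. S3 and the bounds on $a_j$,

$$\max_{i\ne j}|E_{ij}|\le\ell^{O(J)}\bigl(\chi/S_J+\lambda^{-J-1}\bigr).\tag{S5}$$

The matrix $X+E$ is block upper triangular. Equation S4 thus gives $\det(I-\tau(X+E))\equiv(1-\theta\tau)^N$ modulo $\tau^{K+1}$. Equivalently,

$$\operatorname{tr}Y^j=0\qquad(1\le j\le K).\tag{S6}$$

It remains to make $Y+F\Pi$ nilpotent with a negligible $F$.

## 5. Reduction to a polynomial matrix

Denote the diagonal blocks of $Y$ by $D_l$. For $l\ne2$ we have $D_l=\delta_lI$ with $|\delta_l|\le3u$. For $l\ge s-3$ we have $\delta_l=\delta:=-1-\theta$.

We first remove the balancing entries by a similarity. Let $T$ be the block of $Y$ on levels $s,s+1,s+2$, so that $(T-\delta I)^3=0$. For $l\le s-2$, let $Z_l$ be the block of $Y$ with rows in level $l$ and columns in these three levels. Note that $Z_{s-3}=Z_{s-2}=0$. Define

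$$\Gamma_1=0,\qquad\Gamma_{l+1}=B_l^{-1}(\Gamma_lT-D_l\Gamma_l-Z_l)\qquad(1\le l\le s-2).$$

Then $\Gamma_{s-1}=\Gamma_{s-3}(T-\delta I)^2$, and hence $\Gamma_{s-1}T=D_{s-1}\Gamma_{s-1}$.

Let $P$ be the identity plus the blocks $\Gamma_l$, $l\le s-1$, placed in the rows of level $l$ and the columns of $T$. The preceding identities say that $Y_0=P^{-1}YP$ is block bidiagonal, with the same blocks $D_l$ and $B_l$. Also $\Pi P=\Pi$.

To bound $P$, rescale the three levels of $T$ by powers of $n$ so that $\|T\|\le3$. Each step of the recursion then adds at most $n^{O(1)}$ to the norm, after multiplying it by at most $(3+3u)/g\le1/2$. The exceptions are the three steps $l=2,s-3,s-2$, where the multiplier is $n^{O(1)}$. Thus $\|P\|\le n^{O(1)}$.

Put $\Phi_1=I$ and $\Phi_l=B_1\cdots B_{l-1}$. This maps level $l$ injectively onto a subspace $V_l\subseteq\mathbb R^w$, and its inverse on $V_l$ satisfies

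$$\|\Phi_l^{-1}\|\le n^{O(1)}g^{-l}.\tag{S7}$$

The spaces $V_l$ are nested, with $V_l=\mathbb R^w$ for $l\le s$.

By Section 3, there is an inner product on $\mathbb R^w$ in which $\hat D_2=B_1D_2B_1^{-1}$ has norm at most $3\sqrt h$. Its operator norm differs from the standard one by a factor $n^{O(J)}$. We use this inner product until the end of Section 7. For $l\ne2$, let $\hat D_l$ be $\delta_l$ times the orthogonal projection onto $V_l$. Then $\Phi_lD_l=\hat D_l\Phi_l$ for every $l$. Define

$$Q_0=I,\qquad Q_l(t)=(I-t\hat D_l)\cdots(I-t\hat D_1),\qquad Q=Q_{s+2},$$

so that $\det Q(t)=\det(I-tY)$. On the complex disc $|t|\le4/g$, we claim that

$$\|Q(t)-I\|=O(\ell^{-5}),\qquad|\operatorname{tr}\log Q(t)|\le N2^{-K}.\tag{S8}$$

By Eq. S2, the factors with $l=2,s+1,s+2$ are within $O(\ell^{-5})$ of the identity. The other factors are scalar. For those factors, $\operatorname{tr}Y=0$ gives $|\sum\delta_l|\le3\sqrt h+4$, while $\sum|t\delta_l|^2=O(su^2/w)=O(\ell^{-20})$. Taking the logarithm of their product proves the first estimate. For the second, every eigenvalue of $tY$ has modulus at most $12\sqrt h/g\le1/2$. Apply Eq. S6 to $\operatorname{tr}\log Q=-\sum_jt^j\operatorname{tr}Y^j/j$.

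## 6. Approximation with determinant one

We next construct a real polynomial matrix $\tilde Q$ with

$$\tilde Q(0)=I,\qquad\det\tilde Q\equiv1,\qquad\deg\tilde Q\le4K,\qquad\max_{|t|\le2/g}\|Q-\tilde Q\|=O(n2^{-K}).\tag{S9}$$

Work in an orthonormal basis. Every traceless $w\times w$ matrix $\Omega$ splits into four nilpotent matrices $\mathcal N_1\Omega,\dots,\mathcal N_4\Omega$, linearly in $\Omega$. The first two are its strictly lower and upper triangular parts. To obtain the other two, conjugate the diagonal part by a normalized Hadamard matrix. The result has diagonal entries $\operatorname{tr}\Omega/w=0$, so we take its two triangular parts and conjugate back.

Each map $\mathcal N_i$ has norm at most $\log_2w\le\ell$. Indeed, repeated bisection writes a strictly triangular part as a sum of $\log_2w$ matrices, each made of submatrices with disjoint rows and columns.

For traceless $\Omega$ with $\|\Omega\|<1/(20\ell)$, define

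$$\Psi(\Omega)=\log\prod_{i=1}^4(I+\mathcal N_i\Omega).$$

This map is holomorphic, and its values are traceless because every factor has determinant one. It satisfies $\|\Psi(\Omega)-\Omega\|=O(\ell^2\|\Omega\|^2)$. By Cauchy's estimate, $\Psi-\mathrm{id}$ has Lipschitz constant $O(1/\ell)$ on the ball of radius $\ell^{-3}$.

Now take $\Omega(t)=\log Q(t)-w^{-1}(\operatorname{tr}\log Q(t))I$, which has norm $O(\ell^{-5})$ by Eq. S8. The iteration $\Omega_*\mapsto\Omega(t)+\Omega_*-\Psi(\Omega_*)$, started at zero, stays in that ball and converges uniformly for $|t|\le4/g$. Its limit $\Omega_*(t)$ is holomorphic, has real Taylor coefficients, vanishes at zero, and solves $\Psi(\Omega_*(t))=\Omega(t)$.

Let $\Omega_K$ be the Taylor polynomial of $\Omega_*$ of degree $K$, and set

$$\tilde Q(t)=\prod_{i=1}^4\bigl(I+\mathcal N_i\Omega_K(t)\bigr).$$

The first three properties in Eq. S9 are immediate. For $|t|\le2/g$ we have $\|\Omega_*-\Omega_K\|\le\ell^{-3}2^{-K}$, so $\|\tilde Q-e^{\Omega}\|=O(2^{-K})$. Equation S8 gives $\|Q-e^\Omega\|=O(n2^{-K})$, which proves the fourth.

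## 7. Merging all eigenvalues

Since $Y_0$ is block bidiagonal, the block of $G(t)=\Pi(I-tY_0)^{-1}$ on level $l$ is $t^{l-1}Q_l^{-1}\Phi_l$. In particular, $QG$ is a polynomial matrix. We seek real matrices $\hat F_l:\mathbb R^w\to V_l$ such that

$$\sum_{l=1}^{s+2}t^lQQ_l^{-1}\hat F_l=Q-\tilde Q.\tag{S10}$$

Both sides have degree at most $s+2$ and no constant term. As $QQ_l^{-1}=I+O(t)$, comparing coefficients determines $\hat F_1,\hat F_2,\dots$ in turn.

These matrices have the required ranges. The coefficient of $t^j$ in $Q$, or in $t^lQQ_l^{-1}$ with $l<j$, is a sum of products whose leftmost factor is some $\hat D_i$ with $i\ge j$. Its range therefore lies in $V_j$. The same holds for $\tilde Q$, because $\deg\tilde Q\le4K\le s$.

Let $F'$ have the block $\Phi_l^{-1}\hat F_l$ on level $l$, and put $Y_1=Y_0+F'\Pi$. Equation S10 reads $tQGF'=Q-\tilde Q$, and so

$$QG\,(I-tY_1)=\tilde Q\,\Pi.$$

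Because $\det\tilde Q=1$, the matrix $\Pi(I-tY_1)^{-1}=\tilde Q^{-1}QG$ is polynomial. Hence $\Pi Y_1^j=0$ for large $j$.

For such $j$, the range of $Y_1^j$ is a $Y_1$-invariant subspace of $\ker\Pi$, on which $Y_1=Y_0$. Every vector in this subspace vanishes on level 1. Invariance and the injectivity of $B_1$ force it to vanish on level 2 as well, and by induction on all levels. Thus $Y_1$ is nilpotent. With $F=PF'$, the matrix $Y+F\Pi=PY_1P^{-1}$ is also nilpotent.

To bound $F$, multiply Eq. S10 on the left by $Q_{l-1}Q^{-1}$. The terms with index below $l$ become polynomials of degree less than $l$, and those with index above $l$ are $O(t^{l+1})$. It follows that $\hat F_l$ is the coefficient of $t^l$ in $Q_{l-1}Q^{-1}(Q-\tilde Q)$. On the circle $|t|=2/g$ we have $\|Q_{l-1}\|\le2^{l-1}$ and $\|Q^{-1}\|\le2$. Cauchy's estimate and Eq. S9 give

$$\|\hat F_l\|=O(g^ln2^{-K}).$$

The factor $g^l$ is canceled by the gain of the chain in Eq. S7. Returning to standard norms, we obtain

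$$2n\|F\|\le n^{O(J)}2^{-K}\le\lambda^{-J-1},$$

since $J\le\ell+1$ and $K\ge\ell^3$. Together with Eqs. S1 and S5, this proves Eq. 5. ∎
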